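\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rge}{range}

\begin{document}

\title{Sharing directions and first order conditions for\\ bilevel programs of principal-agent type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bilevel programs in which the leader can pass a share of her objective to the follower. The lower level program is never perturbed. It may be nonconvex, have singular Hessians and have infinitely many solutions. The main case is moral hazard with finitely many outcomes, a compact action set of any dimension, smooth data, and a positive outcome distribution that is an injective immersion of the action. For almost every vector of output values, we prove that every optimal contract satisfies a multiplier rule with a first order term, a semidefinite second order term and finitely many no-jump terms. If the optimal action is interior, the classical first order optimality condition holds if and only if one explicit scalar equation does. For interior actions the incentive constraint is also equivalent to its first order condition on a directional neighborhood, provided that the action is scalar, or the principal is risk neutral and the data are definable and the agent's data are $C^\infty$. An example shows that the second order term can be indispensable for an open set of output values.
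\end{abstract}

\section{Introduction}

This paper concerns the optimistic bilevel program
\begin{equation}\label{BP}\tag{BP}
\min_{x\in X,\;y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x):=\arg\min_{z\in Y}f(x,z),\quad G(x,y)\le0 .
\end{equation}
The set $X\subseteq\R^n$ is open and $Y\subseteq\R^m$ is nonempty and compact. All functions are defined for $y$ in an open set $O\supseteq Y$. We take $F$ of class $C^1$ and $f$ of class $C^3$. Each of the finitely many components of $G$ is either a $C^1$ function of $x$ alone or $f$ itself.

We call a feasible point $(\bx,\by)$ a \emph{local solution} if $F(x,y)\ge F(\bx,\by)$ for all feasible $(x,y)$ with $x$ near $\bx$. Only the leader's variable is localized. Every global minimizer is a local solution.

\subsection{The principal-agent problem}\label{sPA}

An agent takes a hidden action $y\in Y$ at cost $c(y)$. Outcome $j\in\{1,\dots,n\}$ then occurs with probability $P_j(y)$, is worth $\pi_j$ to the principal, and is rewarded with a wage $w_j$. Let $U_P$ and $U_A$ be the utilities of the principal and the agent. We use the variables $x_j=U_A(w_j)$ and put $h=U_A^{-1}$. With reservation utility $\underline U$, the principal solves
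\begin{equation}\label{PA}\tag{PA}
\begin{aligned}
\min_{x,y}\ \ &F(x,y):=-\sum_{j=1}^nU_P\big(\pi_j-h(x_j)\big)P_j(y)\\
\text{s.t.}\ \ &y\in S(x),\qquad f(x,y):=c(y)+\underline U-\ip{x}{P(y)}\le0 .
\end{aligned}
\end{equation}
Our standing assumptions on \eqref{PA} are as follows.
\begin{itemize}
\item $U_P$ (on $\R$) and $U_A$ (on an open interval) are $C^2$ with positive derivatives.
\item $c$ and $P$ are $C^3$, $\sum_jP_j=1$ on $O$, and $P_j>0$ on $Y$.
\item The action is \emph{identifiable}: $P$ is injective on $Y$ and $\nabla P(y)$ has rank $m$ for all $y\in Y$.
\end{itemize}
The \emph{first order relaxation} replaces $y\in S(x)$ by $\nabla_yf(x,y)=0$. Its KKT condition gives Holmstr\"om's formula for the wages \cite{Hol}. Mirrlees \cite{Mir} showed that such a KKT condition can fail at the optimum of a nonconvex bilevel program. One would therefore like to know what replaces it, and when it remains true.

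\subsection{Earlier approaches to optimality conditions}

One line of work gives conditions under which the relaxation is valid \cite{Rog,Jew,AW}. A second line enlarges the Lagrangian. Mirrlees \cite{Mir} added a no-jump constraint for each competing best response, with an argument based on a generic agent. Araujo and Moreira \cite{AM} also added a multiplier for the agent's second order condition. Ke and Ryan \cite{KR} developed a max-min-max method under monotone likelihood ratios. Models with the spanning condition, where $P(Y)$ lies in a segment, are treated in \cite{GH,Kir}.

In bilevel programming the difficulty is to show that multipliers exist. The value function reformulation always has abnormal multipliers \cite{YZ95}, so one assumes partial calmness \cite{YZ95,YZ10}, also when second order conditions are added \cite{MYYZ}. For a scalar upper level variable, the structure of the feasible set \cite{JS} and partial calmness of the combined program \cite{KYYZ} are known for generic data. These results perturb the lower level, so they do not apply to a prescribed agent. The Morse parametric condition of \cite{BLPV} requires all lower level critical points to be nondegenerate. See \cite{JHHZ} for a recent discussion of lower level regularity assumptions.

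Our starting point is the directional first order approach of Bai, Yao, Ye and Zhang \cite{BYYZ}. They look for a direction $u$ such that
\begin{equation}\label{ddi}
\ip{u}{\nabla_xf(\bx,z)-\nabla_xf(\bx,\by)}>0\qquad\forall z\in S(\bx)\setminus\{\by\}.
\end{equation}
If the stationary point map also has a single-valued localization, the first order condition describes $S$ on a directional neighborhood. They derive the classical optimality condition when, in addition, metric subregularity holds and the direction is critical for $F$. They name this last assumption as the limitation of their method. For \eqref{PA} with a scalar action and the spanning condition, they observe that the principal's favorite best response is an endpoint of $S(\bx)$, which yields \eqref{ddi} \cite[Section 3.3]{BYYZ}.

\subsection{The approach of this paper}

That observation does not depend on spanning. In every problem \eqref{PA} the principal can add a small multiple of her own payoff vector to the contract, and the agent then breaks ties in her favor. We call this the \emph{sharing direction}. We show that it also bounds the multipliers of the incentive constraint, however degenerate the agent's problem is.

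At a feasible point $(\bx,\by)$ of \eqref{PA} put
\[
w_j=h(\bx_j),\qquad b_j=U_P(\pi_j-w_j),\qquad r_j=\frac{U_P'(\pi_j-w_j)}{U_A'(w_j)},\qquad H=\nabla^2_{yy}f(\bx,\by).
\]
Let $H^\dagger$ be the pseudoinverse of $H$, and let $\operatorname{Cov}$ denote covariance under $P(\by)$.

\begin{thm}\label{main}
Fix $Y,P,c,U_A,U_P,\underline U$ satisfying the assumptions of Section \ref{sPA}. For Lebesgue almost every $\pi\in\R^n$, every local solution $(\bx,\by)$ of \eqref{PA} has the following properties.
\begin{itemize}
\item[(a)] There are $\beta>0$, $\nu\in\R^m$, a positive semidefinite matrix $M$, and at most $n$ best responses $z_i\in S(\bx)\setminus\{\by\}$ with weights $\lambda_i>0$, such that for all $j$
\begin{equation}\label{wage}
r_j=\beta-\frac{\ip{\nu}{\nabla P_j(\by)}}{P_j(\by)}-\frac{\ip{M}{\nabla^2P_j(\by)}}{2P_j(\by)}+\sum_i\lambda_i\Big(1-\frac{P_j(z_i)}{P_j(\by)}\Big).
\end{equation}
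\item[(b)] If $\by\in\inte Y$, then $\nabla_yF(\bx,\by)\in\rge H$ and
\begin{equation}\label{test}
\operatorname{Cov}(b,r)\ \ge\ \nabla_yF(\bx,\by)^TH^\dagger\,\nabla_yF(\bx,\by).
\end{equation}
Equality holds if and only if $(\bx,\by)$ is a KKT point of the first order relaxation.
\item[(c)] Let $\by\in\inte Y$. Suppose either that $m=1$, or that $U_P$ is the identity, $P,c$ are $C^\infty$, and $Y,P,c,h$ are definable in an o-minimal structure. Then there is a direction $(u,v)$ tangent to the manifold $\{\nabla_yf=0\}$ such that, on a directional neighborhood of $(\bx,\by)$ in direction $(u,v)$, a point is feasible if and only if $\nabla_yf(x,y)=0$.
\end{itemize}
\end{thm}

The proof starts from the usual value function penalty with parameter $1/t$. Its multiplier is a measure on the follower's best responses with total mass $1/t$. Testing the penalized optimality condition against the sharing direction shows that the \emph{second moment} of this measure stays bounded if the \emph{leader's} objective grows quadratically. Such growth holds for almost every $\pi$. The limit has the form of a L\'evy generator, with a drift $\nu$, a diffusion $M$ and jumps $z_i$.

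The three kinds of terms in \eqref{wage} already appear in \cite{AM}. Profit sharing is a known way to repair approximate incentive compatibility \cite{MP,DRT}, and \cite{Zhu} uses it to obtain directional continuity of the principal's payoff. Generic quadratic growth via Alexandrov's theorem is also known, see \cite{BDL}. To our knowledge the following contributions are new.
\begin{itemize}
\item Multipliers exist for a prescribed follower, with no calmness, Slater or second order assumption on the lower level. The follower's problem need only satisfy a rank condition (Theorem \ref{rule}).
\item At interior actions, the critical direction hypothesis of \cite{BYYZ} is replaced by a necessary and sufficient test in one explicit direction. The Hessian may be singular (Theorem \ref{interior}).
\item A directional first order reformulation exists at interior solutions without spanning or single-valued localization, in the scalar case and in the definable case (Theorems \ref{scalar} and \ref{tame}).
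\end{itemize}

\subsection{Outline}
Section \ref{s2} states the assumptions and verifies them for \eqref{PA}. Section \ref{s3} derives the optimality conditions and shows by examples that they are sharp. Section \ref{s4} constructs the directional reformulation.

\section{Preliminaries}\label{s2}

We write $\cF$ for the feasible set of \eqref{BP}, $V(x)=\min_Yf(x,\cdot)$ for the value function, and $\ip{A}{B}=\tr(AB)$ for symmetric matrices. At a reference point $(\bx,\by)\in\cF$ we put
\[
\bar F=F(\bx,\by),\qquad H=\nabla^2_{yy}f(\bx,\by),\qquad g(z)=f(\bx,z)-V(\bx).
\]
Derivatives without arguments are taken at $(\bx,\by)$. The letter $C$ denotes positive constants that may change from line to line. The form of $G$ gives
\begin{equation}\label{Gmono}
G_i(x,z)\le G_i(x,y)+\max\{f(x,z)-f(x,y),0\},
\end{equation}
and $\nabla_yG=0$ when $\by\in\inte Y$.

\begin{defn}[Directional Neighborhood \cite{Gfr}]
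For $\varepsilon,\delta>0$ and a vector $d$, let $\mathcal V_{\varepsilon,\delta}(d)$ be the set of all $z$ with $\|z\|<\varepsilon$ and $\big\|\,\|d\|z-\|z\|d\,\big\|\le\delta\|z\|\|d\|$.
\end{defn}

\begin{defn}[Deviation Operator]
A deviation operator at $(\bx,\by)\in\cF$ acts on $C^2$ functions of $y$ by
\[
\cL\varphi=\cD\varphi+\sum_{i=1}^k\lambda_i\big(\varphi(z_i)-\varphi(\by)\big),\qquad
\cD\varphi=\ip{\nu}{\nabla\varphi(\by)}+\tfrac12\ip{M}{\nabla^2\varphi(\by)},
\]
where $\nu\in\R^m$, $M\succeq0$, $k\ge0$, $\lambda_i>0$, $z_i\in S(\bx)\setminus\{\by\}$, and $\cL f(\bx,\cdot)=0$.
\end{defn}
We apply $\cL$ and $\cD$ componentwise, and to functions of $(x,y)$ with $x=\bx$ fixed. If $\by\in\inte Y$, then $\nabla_yf=0$ and $H\succeq0$, so $\cL f(\bx,\cdot)=0$ is equivalent to $HM=0$.

We use two standard facts \cite{BS,Cla}. The first is Danskin's formula $V'(x;u)=\min_{z\in S(x)}\ip{u}{\nabla_xf(x,z)}$. The second is the multiplier rule for minimax problems.

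\begin{prop}\label{minimax}
Let $\phi(p,z)$ and $\nabla_p\phi(p,z)$ be continuous. Let $\bar p$ be a local minimizer of $\max_{z\in Y}\phi(\cdot,z)$ subject to finitely many $C^1$ constraints $\Gamma(p)\le0$ that satisfy the Mangasarian--Fromovitz condition at $\bar p$. Then there is $\beta\ge0$ with $\beta\perp\Gamma(\bar p)$ such that $-\nabla\Gamma(\bar p)^T\beta$ lies in the convex hull of $\{\nabla_p\phi(\bar p,z): z\in\arg\max_Y\phi(\bar p,\cdot)\}$.
\end{prop}

Our general results use three conditions at a point $(\bx,\by)\in\cF$.
\begin{itemize}
\item[(A1)] \emph{Sharing.} There is a continuous map $a:X\times Y\to\R^n$ such that
\[
F(x,z)-F(x,y)\le\ip{a(x,y)}{\nabla_xf(x,z)-\nabla_xf(x,y)}\qquad\forall x\in X,\ y,z\in Y,
\]
and the \emph{sharing direction} $\bar u:=a(\bx,\by)$ satisfies $\ip{\bar u}{\nabla_xG_i}<0$ for all active $i$.
\item[(A2)] \emph{Rank.} The $n\times m$ matrix $\nabla_y\nabla_xf(\bx,\by)$ has rank $m$.
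\item[(A3)] \emph{Upper level growth.} There are $\kappa>0$ and $K\ge0$ such that
\[
F(x,y)\ge\bar F+\kappa\|y-\by\|^2-K\|x-\bx\|^2\qquad\text{for all }(x,y)\in\cF\text{ with }x\text{ near }\bx .
\]
\end{itemize}
The first inequality in (A1) holds whenever $F$ is a $C^1$ function of $(x,\nabla_xf)$ that is concave in the second argument. Define
\[
\ell(z):=\ip{\bar u}{\nabla_xf(\bx,z)-\nabla_xf(\bx,\by)}.
\]
For $z\in S(\bx)$ the point $(\bx,z)$ is feasible by \eqref{Gmono}. Hence (A1) and (A3) give
\begin{equation}\label{expose}
\ell(z)\ge F(\bx,z)-\bar F\ge\kappa\|z-\by\|^2\qquad\forall z\in S(\bx).
\end{equation}
In particular $\bar u$ satisfies \eqref{ddi}.

\begin{prop}\label{growth}
Let the objective $F_\omega(x,y)$ depend on a parameter $\omega\in\R^d$. Suppose that $E(x,y,\omega):=\nabla_\omega F_\omega(x,y)$ is $C^1$, and that each map $E(x,\cdot,\omega)$ is injective on $Y$ with Jacobian of rank $m$ on $Y$. Then for almost every $\omega$, every local solution satisfies {\rm(A3)}.
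\end{prop}
\begin{proof}
Consider the closed balls $B\subset X$ with rational center and radius for which the compact set $\cF_B=\cF\cap(B\times Y)$ is nonempty. The function $\Pi_B(\omega)=\min_{\cF_B}F_\omega$ is locally semiconcave. By Alexandrov's theorem it has a second order expansion almost everywhere. Fix $\omega$ at which this holds for all such $B$, and drop $\omega$ from $E$.

A local solution $(\bx,\by)$ minimizes $F_\omega$ over some $\cF_B$ with $\bx\in\inte B$. Let $e=\nabla\Pi_B(\omega)$. For small $\delta$, uniformly in $(x,y)\in\cF_B$,
\[
\bar F+\ip{e}{\delta}-C\|\delta\|^2\le\Pi_B(\omega+\delta)\le F_\omega(x,y)+\ip{E(x,y)}{\delta}+C\|\delta\|^2 .
\]
Taking $\delta=\tau(e-E(x,y))$ with a small fixed $\tau>0$ gives $F_\omega(x,y)-\bar F\ge\frac\tau2\|E(x,y)-e\|^2$. Thus $e=E(\bx,\by)$. By injectivity, the rank condition and compactness, $\|y-\by\|\le C\|E(\bx,y)-e\|$ on $Y$. Also $\|E(x,y)-E(\bx,y)\|\le C\|x-\bx\|$ on $B\times Y$. These estimates give (A3).
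\end{proof}

\begin{prop}\label{PAok}
Problem \eqref{PA} satisfies {\rm(A1)} and {\rm(A2)} at every feasible point. For almost every $\pi$ it satisfies {\rm(A3)} at every local solution.
\end{prop}
\begin{proof}
Here $\nabla_xf=-P(y)$, which gives (A2). Let $b_j(x)=U_P(\pi_j-h(x_j))$ and $a_j(x)=b_j(x)+1+\|b(x)\|$. Since $\sum_jP_j=1$, the first inequality in (A1) holds with equality. Since $a_j>0$, we have $\ip{a}{\nabla_xf}<0$. Finally, $\nabla_\pi F$ has components $-U_P'(\pi_j-h(x_j))P_j(y)$, so Proposition \ref{growth} applies.
\end{proof}

Because $a_j>0$, Proposition \ref{PAok} remains true if minimum wage constraints $x_j\ge\underline x_j$ are added.

\section{Necessary optimality conditions for (BP)}\label{s3}

Assume (A1) and (A3). Fix a closed ball $B\subset X$ centered at $\bx$ on which (A3) holds, and let $\tilde F=F+(K+\kappa)\|x-\bx\|^2$. This function satisfies (A1) with the same $a$, has the same gradient as $F$ at $(\bx,\by)$, and obeys
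\begin{equation}\label{qg}
\tilde F(x,y)\ge\bar F+\kappa\|(x,y)-(\bx,\by)\|^2\qquad\text{on }\cF\cap(B\times Y).
\end{equation}
For $t>0$ let $(x_t,y_t)$ be a global minimizer of
\begin{equation}\label{Pt}
\min\ \tilde F(x,y)+\frac{f(x,y)-V(x)}t\quad\text{s.t.}\quad(x,y)\in B\times Y,\quad G(x,y)\le0 .
\end{equation}
Put $\gamma_t=f(x_t,y_t)-V(x_t)$ and $D_t=(\bar F-\tilde F(x_t,y_t))/t$. Comparison with $(\bx,\by)$ gives
\begin{equation}\label{gap}
0\le\gamma_t\le t^2D_t .
\end{equation}

\begin{lem}\label{pen}
Assume {\rm(A1)} and {\rm(A3)}. Then $(x_t,y_t)\to(\bx,\by)$ as $t\downarrow0$. For small $t$ there are $\beta_t\ge0$ with $\beta_t\perp G(x_t,y_t)$, points $z_t^0,\dots,z_t^n\in S(x_t)$, and weights $\lambda_t^i\ge0$ with sum $1/t$, such that
\begin{align}
p_t:=\nabla_x\tilde F(x_t,y_t)+\nabla_xG(x_t,y_t)^T\beta_t&=\sum_i\lambda_t^i\big(\nabla_xf(x_t,z_t^i)-\nabla_xf(x_t,y_t)\big),\label{xt}\\
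\ip{a(x_t,y_t)}{p_t}&\ge\kappa m_t+D_t,\qquad m_t:=\sum_i\lambda_t^i\|z_t^i-\by\|^2 .\label{key}
\end{align}
The quantities $\beta_t$, $m_t$ and $D_t$ are bounded. If $\by\in\inte Y$, then also
\begin{equation}\label{yt}
\nabla_yf(x_t,y_t)=-t\,\nabla_yF(\bx,\by)+o(t).
\end{equation}
\end{lem}
\begin{proof}
Since $tD_t$ is bounded, \eqref{gap} gives $\gamma_t\to0$. Every cluster point of $(x_t,y_t)$ is therefore feasible with $\tilde F\le\bar F$. By \eqref{qg} it equals $(\bx,\by)$.

The objective of \eqref{Pt} is the maximum over $z\in Y$ of $\tilde F(x,y)+(f(x,y)-f(x,z))/t$. For small $t$, only constraints active at $(\bx,\by)$ can be active at $(x_t,y_t)$. For these, $\ip{a(x_t,y_t)}{\nabla_xG_i(x_t,y_t)}\le-c_0$ with a constant $c_0>0$. So the Mangasarian--Fromovitz condition holds. Apply Proposition \ref{minimax} in the variables $(x,y)$ if $\by\in\inte Y$, and in $x$ alone otherwise. Together with Carath\'eodory's theorem in $\R^n$ this gives \eqref{xt}.

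By \eqref{Gmono} each $(x_t,z_t^i)$ is feasible. Multiply \eqref{xt} by $a(x_t,y_t)$ and use (A1) and \eqref{qg}:
\[
\ip{a(x_t,y_t)}{p_t}\ge\sum_i\lambda_t^i\big(\tilde F(x_t,z_t^i)-\bar F\big)+\frac{\bar F-\tilde F(x_t,y_t)}t\ge\kappa m_t+D_t .
\]
The left side is at most $C-c_0\|\beta_t\|_1$, and $m_t,D_t\ge0$. Hence all three quantities are bounded.

In the interior case the $y$-component of the multiplier rule is
\[
\nabla_yF(x_t,y_t)+(t^{-1}+\beta_t^f)\nabla_yf(x_t,y_t)=0,
\]
where $\beta_t^f$ is the sum of the multipliers of the constraints $G_i=f$. This gives \eqref{yt}.
\end{proof}

\begin{thm}\label{rule}
Let {\rm(A1)--(A3)} hold at $(\bx,\by)\in\cF$. Then there are $\beta\ge0$ with $\beta\perp G(\bx,\by)$ and a deviation operator $\cL$ with $k\le n$ such that
\begin{equation}\label{xeq}
\nabla_xF+\nabla_xG^T\beta=\cL(\nabla_xf).
\end{equation}
\end{thm}
\begin{proof}
Let $\zeta_t=\sum_it\lambda_t^iz_t^i$ be the barycenter of the points $z_t^i$, and let $\nu_t=\sum_i\lambda_t^i(z_t^i-y_t)=(\zeta_t-y_t)/t$. The barycenter minimizes the mean squared distance, so
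\begin{equation}\label{var}
\sum_i\lambda_t^i\|z_t^i-y_t\|^2=\sum_i\lambda_t^i\|z_t^i-\zeta_t\|^2+t\|\nu_t\|^2\le m_t+t\|\nu_t\|^2 .
\end{equation}
Uniformly in $z\in Y$,
\[
\nabla_xf(x_t,z)-\nabla_xf(x_t,y_t)=\nabla_y\nabla_xf(x_t,y_t)(z-y_t)+O(\|z-y_t\|^2).
\]
Since $p_t$ and $m_t$ are bounded, \eqref{xt}, \eqref{var} and (A2) give $\|\nu_t\|\le C(1+t\|\nu_t\|^2)$. Now $\|\zeta_t-\by\|^2\le tm_t\to0$, so $t\|\nu_t\|=\|\zeta_t-y_t\|\to0$. It follows that $\nu_t$ is bounded, and then so is the left side of \eqref{var}.

Choose a sequence $t\downarrow0$ along which $\beta_t\to\beta$ and $z_t^i\to z_i\in S(\bx)$ for all $i$. Let $I=\{i:z_i=\by\}$. For $i\notin I$ the weights $\lambda_t^i$ are bounded, because $m_t$ is. Hence
\begin{equation}\label{mass}
\sum_{i\in I}t\lambda_t^i\to1,
\end{equation}
and at most $n$ indices lie outside $I$. Along a further subsequence, $\lambda_t^i\to\lambda_i$ for $i\notin I$, and
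\[
\sum_{i\in I}\lambda_t^i(z_t^i-y_t)\to\nu,\qquad\sum_{i\in I}\lambda_t^i(z_t^i-y_t)(z_t^i-y_t)^T\to M\succeq0 .
\]
These limits define $\cD$ and $\cL$, after zero weights are discarded. For any $C^2$ function $\varphi(x,y)$, Taylor's formula at $y_t$ and the bound on \eqref{var} give
\begin{equation}\label{lim}
\sum_{i\in I}\lambda_t^i\big(\varphi(x_t,z_t^i)-\varphi(x_t,y_t)\big)\to\cD\varphi .
\end{equation}
The same sum over all $i$ therefore tends to $\cL\varphi$. For $\varphi=\nabla_xf$ this turns \eqref{xt} into \eqref{xeq}. For $\varphi=f$ the sum equals $-\gamma_t/t$, which tends to zero by \eqref{gap}. Thus $\cL f(\bx,\cdot)=0$.
\end{proof}

\subsection{The case of an interior lower level solution}

\begin{thm}\label{interior}
Let {\rm(A1)--(A3)} hold at $(\bx,\by)\in\cF$ and let $\by\in\inte Y$.
\begin{itemize}
\item[(i)] There is $\bar v$ with $H\bar v=-\nabla_yF$. Every such $\bar v$ satisfies $\nabla(\nabla_yf)(\bar u,\bar v)=0$.
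\item[(ii)] The pair $(\beta,\cL)$ in Theorem \ref{rule} can be chosen so that, in addition,
\begin{gather}
\nabla_yF=\cD(\nabla_yf),\label{yeq}\\
\sigma:=\ip{\nabla F+\nabla G^T\beta}{(\bar u,\bar v)}\ \ge\ \kappa\Big(\tr M+\sum_i\lambda_i\|z_i-\by\|^2\Big).\label{slope}
\end{gather}
\item[(iii)] For this $\beta$, the classical condition $\nabla F+\nabla G^T\beta=\nabla(\nabla_yf)^T\nu$ holds for some $\nu\in\R^m$ if and only if $\sigma=0$.
\end{itemize}
\end{thm}
\begin{proof}
We continue the previous proof. For $i\in I$ and small $t$, the point $z_t^i$ is an interior minimizer of $f(x_t,\cdot)$, so $\nabla_yf(x_t,z_t^i)=0$. Taking $\varphi=\nabla_yf$ in \eqref{lim} and using \eqref{yt} and \eqref{mass} gives \eqref{yeq}.

Next we bound $D_t$ from below. Fix $d\in\R^m$ and let $\psi(d)=\ip{\nabla_yF}{d}+\frac12d^THd$. By \eqref{yt},
\[
\gamma_t\ge f(x_t,y_t)-f(x_t,y_t-td)=-t^2\psi(d)+o(t^2).
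\]
For a large fixed $R$ and small $t$, the point $(x,y)=(\bx+Rt^2\bar u,\ \by+td)$ satisfies $G\le0$. This follows from (A1), \eqref{Gmono} and $g(\by+td)=O(t^2)$. By \eqref{expose} and Danskin's formula, $V'(\bx;\bar u)=\ip{\bar u}{\nabla_xf}$. Hence $f(x,y)-V(x)=\frac12t^2d^THd+o(t^2)$ at this point. Using it as a competitor in \eqref{Pt} gives
\[
\bar F-tD_t+\gamma_t/t\le\bar F+t\psi(d)+o(t).
\]
The last two displays yield $\liminf_{t\downarrow0}D_t\ge-2\psi(d)$ for every $d$.

Since $D_t$ is bounded, the quadratic function $\psi$ is bounded below. It therefore has a minimizer $\bar v$, that is, a solution of $H\bar v=-\nabla_yF$. Then $-2\psi(\bar v)=-\ip{\nabla_yF}{\bar v}$. Also $\liminf m_t\ge\tr M+\sum_i\lambda_i\|z_i-\by\|^2$ along our sequence, by \eqref{var}. Passing to the limit in \eqref{key} and using $\nabla_yG=0$ gives \eqref{slope}.

By (A1), $F(\bx,\cdot)-\ell$ is maximal over $Y$ at $\by$, so
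\begin{equation}\label{gradl}
\nabla\ell(\by)=\nabla_yF .
\end{equation}
Thus $\nabla(\nabla_yf)(\bar u,\bar v)=\nabla\ell(\by)+H\bar v=0$, which completes (i).

If the classical condition holds, then $\sigma=0$ by (i). If $\sigma=0$, then \eqref{slope} forces $M=0$ and $k=0$. In that case \eqref{xeq} and \eqref{yeq} together are the classical condition.
\end{proof}

Without active upper level constraints, $\sigma=0$ says that $(\bar u,\bar v)$ is a critical direction. So under (A1)--(A3) the critical direction hypothesis of \cite[Theorem 4.2]{BYYZ} is then necessary as well as sufficient, and invertibility of $H$ is not needed.

The following consequence of Lemma \ref{pen} will be used in Section \ref{s4}.

\begin{lem}\label{sqrt}
Under {\rm(A1)--(A3)} there is $\kappa'>0$ such that $\ell(z)\ge\kappa'\|z-\by\|^2-C\sqrt{g(z)}$ for all $z\in Y$ near $\by$.
\end{lem}
\begin{proof}
Let $\Delta(x,y)=\nabla_xf(x,y)-\nabla_xf(x,\by)$ and $F'=F-\epsilon\|\Delta\|^2$. By concavity of $-\|\cdot\|^2$, the function $F'$ satisfies (A1) with the map $a-2\epsilon\Delta$ and the same $\bar u$. Since $\|\Delta(x,y)\|\le C\|y-\by\|$ on $B\times Y$, it satisfies (A3) for small $\epsilon>0$. By Lemma \ref{pen}, the optimal value of \eqref{Pt} for $F'$ is at least $\bar F-Ct$ for small $t$.

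Let $z$ be near $\by$ with $g(z)>0$. For a large fixed $R$, the point $(\bx+Rg(z)\bar u,\,z)$ satisfies $G\le0$ by \eqref{Gmono} and (A1), and $f-V=O(g(z))$ there. Taking $t=\sqrt{g(z)}$ gives $F'(\bx,z)\ge\bar F-C\sqrt{g(z)}$. If $g(z)=0$, the same inequality follows from (A3) for $F'$. Hence
\[
\ell(z)\ge F(\bx,z)-\bar F\ge\epsilon\|\Delta(\bx,z)\|^2-C\sqrt{g(z)},
\]
and (A2) completes the proof.
\end{proof}

\subsection{Application to the principal-agent problem and examples}

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
By Proposition \ref{PAok}, conditions (A1)--(A3) hold at all local solutions for almost every $\pi$. Equation \eqref{xeq} reads $(r_j-\beta)P_j(\by)=-\cL P_j$, which is \eqref{wage}. Summing over $j$ gives $\beta=\sum_jr_jP_j(\by)>0$. The same summation shows that any KKT multiplier of the constraint $f\le0$ in the first order relaxation has this value.

If $\by\in\inte Y$, take $\bar v=-H^\dagger\nabla_yF$. The vector $\bar u-b$ has equal components, so
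\[
\sigma=\sum_j\bar u_j(r_j-\beta)P_j(\by)+\ip{\nabla_yF}{\bar v}=\operatorname{Cov}(b,r)-\nabla_yF^TH^\dagger\nabla_yF .
\]
Part (b) now follows from Theorem \ref{interior}.
\end{proof}

\begin{remark}\label{suff}
The rule has a converse. Let $U_A$ and $U_P$ be concave and let $(\bx,\by)$ be feasible with $\by\in\inte Y$ and $f(\bx,\by)=0$. Suppose \eqref{xeq} holds with $\beta\ge0$ and a deviation operator $\cL$. If $(x,\by)$ is feasible, then $\cL f(x,\cdot)\ge0$. Since $f$ is affine in $x$,
\[
\ip{\nabla_xF}{x-\bx}=\cL f(x,\cdot)-\beta f(x,\by)\ge0 .
\]
As $F(\cdot,\by)$ is convex, $\bx$ is a best contract among those that implement $\by$.
\end{remark}

\begin{example}[The second order term is needed]
Let $Y=[\frac14,\frac34]$ and $P_j(y)=\binom4jy^j(1-y)^{4-j}$ for $j=0,\dots,4$. Take a risk neutral principal, $U_A(w)=\sqrt{2w}$ on $(0,\infty)$, $\underline U=1$, and the increasing cost $c(y)=32y-12y^2$. For the contract $\bx_j=1+9j-j^2$ we have $f(\bx,\cdot)\equiv0$ and $r_j=\bx_j$.

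Fix $\by\in\inte Y$. At $\by$, the ratio $P_j'/P_j$ is a polynomial of degree one in $j$, and $P_j''/P_j$ has degree two with leading coefficient $\by^{-2}(1-\by)^{-2}$. Hence \eqref{wage} holds with no jumps and $M=2\by^2(1-\by)^2$. By Remark \ref{suff}, $\bx$ is a best contract for every interior action. Since wages are positive, $(\bx,\by)$ is a global solution whenever $\by$ maximizes $\ip{\pi-w}{P(\cdot)}$ over $Y$ and
\[
\max_{y\in Y}\ip{\pi-w}{P(y)}>\max\big\{\ip{\pi}{P(\tfrac14)},\ip{\pi}{P(\tfrac34)}\big\}.
\]
This defines a nonempty open set of $\pi$, because the $P_j$ span all polynomials of degree at most four.

Any other multipliers in \eqref{wage} have the same $\beta$, so they define the same operator on these polynomials. Testing with $(y-\by)^4$ excludes jumps. Testing with $(y-\by)^2$ then gives the same $M>0$. Thus for these $\pi$ no choice of first order and no-jump multipliers satisfies \eqref{wage} with $M=0$.
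\end{example}

\begin{example}[Condition (A3) is needed]
Let $Y=[-1,1]$, $f=y^8+x_1y+x_2y^4$ and $F=x_2+3y^4$, with no constraint $G$. At the origin (A2) holds, (A1) holds with $a=(0,3)$, and $S(0)=\{0\}$.

Let $x$ be small and $y\in S(x)$. Comparing $y$ with $-y$ gives $x_1y\le0$. If $y\ne0$, stationarity then gives $x_2\ge-2y^4$. If $y=0$, then $x_1=0$ and $x_2\ge0$. So $F\ge y^4$, and the origin is a local solution. However, $\cL(y^4)=0$ for every deviation operator, while $\partial F/\partial x_2=1$. Hence \eqref{xeq} fails.
\end{example}

\begin{example}[Condition (A1) is needed]
Let $Y=\{-2\}\cup[-1,1]$ and $f=c(y)-xy$, where $c(y)=y^4$ near $[-1,1]$ and $c=0$ near $-2$. Then $S(0)=\{-2,0\}$. For small $x<0$ we have $S(x)=\{-2\}$, and for small $x>0$ we have $S(x)=\{(x/4)^{1/3}\}$.

For $F=(1+\omega)y+y^2$ with $|\omega|<\frac12$, the origin is a local solution satisfying (A2) and (A3). Yet $\cD(\nabla_yf)=0\ne\nabla_yF$, so \eqref{yeq} fails for all these $\omega$. For $F=y$, condition (A1) holds, the origin minimizes $F$ locally in the pair $(x,y)$, and \eqref{yeq} fails again. This is why we localize only $x$.
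\end{example}

\section{Directional characterization of the lower level constraint}\label{s4}

In this section $(\bx,\by)\in\cF$, $\by\in\inte Y$, and $N=\ker H$. We use directional neighborhoods in the pair $(x,y)$, as in \cite[Proposition 4.1]{BYYZ}. They are smaller than the product neighborhoods of \cite[Theorem 3.1]{BYYZ}.

\begin{defn}
A direction $(u,v)$ is \emph{regular} at $(\bx,\by)$ if
\begin{itemize}
\item[(R1)] $\nabla(\nabla_yf)(u,v)=0$;
\item[(R2)] $\nabla(\theta^T\nabla^2_{yy}f\,\theta)(u,v)>0$ for all $\theta\in N\setminus\{0\}$;
\item[(R3)] $u$ satisfies \eqref{ddi};
\item[(R4)] $\nabla G_i(u,v)<0$ for all active $i$.
\end{itemize}
\end{defn}

\begin{prop}\label{alt}
{\rm(i)} Let $(u,v)$ be regular. Then there are $\varepsilon,\delta>0$ such that on $(\bx,\by)+\mathcal V_{\varepsilon,\delta}(u,v)$,
\[
(x,y)\in\cF\iff y\in S(x)\iff\nabla_yf(x,y)=0 .
\]
At every such point other than $(\bx,\by)$, we have $S(x)=\{y\}$ and $\nabla^2_{yy}f(x,y)\succ0$.

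{\rm(ii)} If no regular direction exists, there are $\beta\ge0$ with $\beta\perp G(\bx,\by)$ and a deviation operator $\cL$ such that $\beta$, $M$ and $k$ are not all zero and
\begin{equation}\label{abn}
\cL(\nabla_xf)=\nabla_xG^T\beta,\qquad\cD(\nabla_yf)=0 .
\end{equation}
\end{prop}
\begin{proof}
Choose $\rho>0$ such that the closed ball of radius $4\rho$ about $\by$ lies in $\inte Y$. For $\|y-\by\|<\rho$ consider the following functions of $(x,y)$:
\begin{gather*}
Q_{\tau,\theta}(x,y)=\int_0^1(1-s)\,\theta^T\nabla^2_{yy}f(x,y+s\tau\theta)\theta\,ds\qquad(0\le\tau\le2\rho,\ \|\theta\|=1),\\
f(x,z)-f(x,y)\qquad(z\in Y,\ \|z-\by\|\ge\rho),\qquad\text{and}\qquad-G_i(x,y).
\end{gather*}
The index set is compact, and the functions and their gradients are jointly continuous in the index and in $(x,y)$. Moreover
\[
\tau^2Q_{\tau,\theta}(x,y)=f(x,y+\tau\theta)-f(x,y)-\tau\ip{\nabla_yf(x,y)}{\theta},\qquad Q_{0,\theta}=\tfrac12\theta^T\nabla^2_{yy}f\,\theta .
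\]
So all these functions are nonnegative at $(\bx,\by)$. Call those that vanish there active. Let $T$ be the subspace defined by (R1). Since $\nabla_yf(\bx,z)=0$ for $z\in S(\bx)\cap\inte Y$, the active gradients restricted to $T$ are, up to positive factors, exactly the linear forms that (R2)--(R4) require to be positive.

(i) We claim that all the functions are positive on some directional neighborhood, except at $(\bx,\by)$. Otherwise there are points $(\bx,\by)+t_l(u_l,v_l)$, with $t_l\downarrow0$ and $(u_l,v_l)\to(u,v)$, and a convergent sequence of indices whose functions are nonpositive at these points. The limit index is active. By the mean value theorem its derivative in direction $(u,v)$ is nonpositive, which contradicts regularity.

If all the functions are positive at $(x,y)$ and $\nabla_yf(x,y)=0$, then $S(x)=\{y\}$, $\nabla^2_{yy}f(x,y)\succ0$ and $G(x,y)<0$. The remaining implications are immediate.

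(ii) The active gradients restricted to $T$ form a compact set. It is nonempty, since the zero direction is not regular. Its convex hull contains $0$, since otherwise strict separation would give a regular direction. So a finite convex combination of active gradients lies in $T^\perp$, the row space of $\nabla(\nabla_yf)$. Collect the terms with $\tau=0$ into $M$ and the row space terms into $\nu$. Then $HM=0$ and \eqref{abn} holds.
\end{proof}

Under (A2), the set $\{\nabla_yf=0\}$ is an $n$-dimensional manifold near $(\bx,\by)$ with tangent space $T$. The neighborhood in (i) therefore contains an open piece of this manifold with $(\bx,\by)$ in its closure, so the equivalence is not vacuous.

\subsection{The case of a scalar lower level variable}

\begin{thm}\label{scalar}
Let $m=1$, let {\rm(A1)--(A3)} hold at $(\bx,\by)\in\cF$, and let $\by\in\inte Y$. Then $(\bar u,\bar v)$ with $\bar v=-H^\dagger\nabla_yF$ is regular.
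\end{thm}
\begin{proof}
Conditions (R1), (R3) and (R4) follow from Theorem \ref{interior}(i), \eqref{expose} and (A1). It remains to check (R2) when $H=0$. Take $\by=0$. Then $\bar v=0$, and $\ell'(0)=0$ by \eqref{gradl} and Theorem \ref{interior}(i). Also $g(y)=o(|y|^3)$, because $g\ge0$. Condition (R2) says $\ell''(0)>0$. Suppose instead that $\ell''(0)\le0$.

By (A2) there is $e\in\R^n$ such that $\chi(y):=\ip{e}{\nabla_xf(\bx,y)-\nabla_xf(\bx,0)}$ has $\chi'(0)=1$. Choose $L$ with $|\chi(y)|\le L|y|$ on $Y$. Fix $\epsilon>0$ so small that $\ip{\bar u-\epsilon e}{\nabla_xG_i}<0$ for all active $i$, and $\ell(y)\le\kappa y^2/2$ for $|y|\le2\epsilon L/\kappa$.

Let $x^t=\bx+t(\bar u-\epsilon e)$ and $y^t\in S(x^t)$. For small $t>0$ we have $G(x^t,0)\le0$, so $(x^t,y^t)$ is feasible by \eqref{Gmono}. By (A1) and (A3),
\begin{equation}\label{lyt}
\ell(y^t)\ge F(\bx,y^t)-\bar F\ge\kappa|y^t|^2-Ct .
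\end{equation}
The point $y^t$ minimizes over $Y$ the function
\[
\Phi_t(y):=f(x^t,y)-f(x^t,0)=g(y)+t\ell(y)-t\epsilon\chi(y)+O(t^2).
\]
Since $\Phi_t(y^t)\le0$ and $g\ge0$, inequality \eqref{lyt} gives $\limsup_{t\downarrow0}|y^t|\le\epsilon L/\kappa$. By the choice of $\epsilon$, \eqref{lyt} then gives $|y^t|\le C_1\sqrt t$ for a constant $C_1$. Hence
\[
\min_Y\Phi_t\ge-\epsilon LC_1t^{3/2}-Ct^2 .
\]
On the other hand, $\Phi_t(R\sqrt t)=-\epsilon Rt^{3/2}+o(t^{3/2})$ for each fixed $R$. Taking $R>LC_1$ gives a contradiction.
\end{proof}

\subsection{The case of definable data}

Fix an o-minimal structure on the real field \cite{vdD}. For example, one such structure contains all semialgebraic sets, $\exp$, $\log$, and all analytic functions restricted to compact boxes. We use three standard facts. Sets described by first order formulas in definable data are definable. A definable set-valued map has a definable selection, and a definable map on a nonempty open set is $C^2$ on some ball. The closure of a definable set with empty interior has measure zero.

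\begin{thm}\label{tame}
Let $f(x,y)=c(y)-\ip{x}{P(y)}$, where $c,P$ are $C^\infty$ and $P$ is injective on $Y$ with Jacobian of rank $m$ on $Y$. Let $X$ be convex, let each $G_i$ be convex in $x$, and let $X,Y,F,G,f$ be definable. Suppose that for each $\omega\in\R^n$ the objective $F_\omega=F-\ip{\omega}{P(y)}$ satisfies {\rm(A1)} at every feasible point. Then for all $\omega$ outside a closed set of measure zero, every local solution for $F_\omega$ with $\by\in\inte Y$ has a regular direction.
\end{thm}
\begin{proof}
The set of $\omega$ for which the conclusion fails is definable. Suppose that it has nonempty interior. For each $\omega$ in it, select definably a local solution $(x(\omega),y(\omega))$ with $y(\omega)\in\inte Y$ and no regular direction. Select also a radius $\rho(\omega)>0$ such that this point is optimal among feasible points with $\|x-x(\omega)\|<\rho(\omega)$.

On some open ball $\Omega$ the selection is $C^2$, and the ranks of $\nabla y(\omega)$ and $\nabla^2_{yy}f(x(\omega),y(\omega))$ are constant. Shrinking $\Omega$, we may assume $\|x(\omega')-x(\omega)\|<\rho(\omega)$ for all $\omega,\omega'\in\Omega$. By Proposition \ref{growth}, fix $\bar\omega\in\Omega$ such that (A3) holds for $F_{\bar\omega}$ at $(\bx,\by):=(x(\bar\omega),y(\bar\omega))$. The objects $\bar u$ and $\ell$ below refer to $F_{\bar\omega}$. Let $(\beta,\cL)$ be given by Proposition \ref{alt}(ii). Note that $\rge M\subseteq N$.

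\smallskip\noindent\emph{Step 1: $N\subseteq\rge\nabla y(\bar\omega)$.}
Let $\Pi(\omega)=F_\omega(x(\omega),y(\omega))$. Then $\Pi(\omega)\le F_\omega(x(\omega'),y(\omega'))$, with equality at $\omega=\omega'$. So $\nabla\Pi(\omega)=-P(y(\omega))$, and the matrix $A=\nabla P(\by)\nabla y(\bar\omega)$ is symmetric. By the constant rank theorem, $\Lambda=\{\omega\in\Omega:y(\omega)=\by\}$ is a manifold whose tangent space at $\bar\omega$ is $\ker\nabla y(\bar\omega)=\ker A$.

For $\omega\in\Lambda$,
\[
F_\omega(x(\omega),\by)-F_\omega(\bx,\by)=F_{\bar\omega}(x(\omega),\by)-F_{\bar\omega}(\bx,\by)\ge0 .
\]
Hence $(\bx,\by)$ is also a local solution for $F_\omega$. By averaging, it satisfies (A3) for the parameter $(\omega+\bar\omega)/2$. Apply Theorem \ref{interior}(i) to this parameter and to $\bar\omega$, and subtract. This gives $\nabla P(\by)^T(\omega-\bar\omega)\perp N$ for all $\omega\in\Lambda$. Therefore $\nabla P(\by)N\subseteq(\ker A)^\perp=\rge A$. The claim follows because $\nabla P(\by)$ is injective.

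\smallskip\noindent\emph{Step 2: neighboring solutions.}
Fix $\theta\in N$. By Step 1, choose $\omega'$ with $\nabla y(\bar\omega)\omega'=\theta$. Let $(x_s,y_s)$ be the selected solution at $\bar\omega+s\omega'$, so that $y_s=\by+s\theta+O(s^2)$. Put $g_s=f(x_s,\cdot)-V(x_s)$, which is nonnegative on $Y$.

We have $\cL g_0=0$, and $f$ is affine in $x$. Using \eqref{abn}, then convexity of $G$ and complementarity, and then \eqref{Gmono}, we get
\[
\cL g_s=\ip{x_s-\bx}{\nabla_xG^T\beta}\le\ip{\beta}{G(x_s,\by)}\le\|\beta\|_1\,g_s(\by).
\]
Since $g_s(z_i)\ge0$, it follows that
\begin{equation}\label{super}
\cD g_s\le C\,g_s(\by).
\end{equation}

\smallskip\noindent\emph{Step 3: an inequality for the quartic term.}
Let $J$ be the orthogonal projection onto $N$. Consider $d\mapsto f(x,y'+d)-f(x,y')$, with parameters $(x,y')$ near $(\bx,\by)$. The matrix $H$ is positive definite on $N^\perp$. So the Morse lemma with parameters \cite[Appendix C.6]{Hor} applies to the $N^\perp$-component of $d$. Substituting $(x,y')=(x_s,y_s)$ gives, for $y$ near $\by$ and $s$ near $0$,
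\begin{equation}\label{split}
g_s(y)=\|\eta_s(y)\|^2+\phi_s(\xi_s(y)),\qquad\xi_s(y)=J(y-y_s).
\end{equation}
Here $(\xi_s,\eta_s)$ are smooth local coordinates covering a fixed neighborhood of the origin. All derivatives of $\eta_s$ and $\phi_s$ are $C^2$ in $s$. The functions $\eta_0,\phi_0$ do not depend on $\theta$.

Since $g_s\ge0=g_s(y_s)$, we have $\phi_s\ge0$, $\phi_s(0)=0$ and $\eta_s(y_s)=0$. The rank of $\nabla^2g_s(y_s)$ is constant, so $\nabla^2\phi_s(0)=0$. Nonnegativity then forces the cubic term of $\phi_s$ to vanish too. Let $q\ge0$ be the quartic Taylor term of $\phi_0$, a form on $N$.

From $H=2\nabla\eta_0(\by)^T\nabla\eta_0(\by)$ we see that the surjective matrix $\nabla\eta_0(\by)$ has kernel $N$. Expanding at $y_s$ therefore gives
\begin{equation}\label{orders}
\eta_s(\by)=O(s^2),\qquad\xi_s(\by)=-s\theta+O(s^2),\qquad g_s(\by)=O(s^4).
\end{equation}

We now use the product rule
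\[
\cD(\varphi\psi)=\varphi(\by)\cD\psi+\psi(\by)\cD\varphi+\nabla\varphi(\by)^TM\nabla\psi(\by).
\]
We have $\nabla g_0=2\nabla\eta_0^T\eta_0+O(\|y-\by\|^3)$, $\eta_0(\by)=0$ and $\nabla\eta_0(\by)M=0$. So the second equation in \eqref{abn} becomes $\nabla\eta_0(\by)^T\cD\eta_0=0$. Hence
\begin{equation}\label{Deta}
\cD\eta_0=0,\qquad\cD\eta_s=O(s).
\end{equation}
By the product rule, $M\succeq0$, \eqref{orders} and \eqref{Deta},
\[
\cD\|\eta_s\|^2\ge2\ip{\eta_s(\by)}{\cD\eta_s}\ge-C|s|^3,\qquad
\cD(\phi_s\circ\xi_s)=\tfrac12s^2\ip{M}{\nabla^2q(\theta)}+O(|s|^3).
\]
Insert these into \eqref{super}, divide by $s^2$ and let $s\to0$. We obtain
\begin{equation}\label{sh}
\ip{M}{\nabla^2q(\theta)}\le0\qquad\forall\theta\in N .
\end{equation}

\smallskip\noindent\emph{Step 4: $q$ vanishes on $\rge M$.}
Let $Z$ be a centered Gaussian vector with covariance $M$. Euler's identity, Gaussian integration by parts and \eqref{sh} give
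\[
4\,\mathbb E\,q(Z)=\mathbb E\ip{Z}{\nabla q(Z)}=\mathbb E\ip{M}{\nabla^2q(Z)}\le0 .
\]
Since $q\ge0$, it vanishes on the support of $Z$, which is $\rge M$.

\smallskip\noindent\emph{Step 5: testing with the sharing direction.}
Write $\ell=\tilde\ell(\xi_0,\eta_0)$ near $\by$. By \eqref{gradl} and Theorem \ref{interior}(i), $\nabla\ell(\by)\perp N$. Thus $\nabla_\xi\tilde\ell(0,0)=0$. The chain rule, \eqref{Deta} and $\nabla\eta_0(\by)M=0$ now give
\[
\cD\ell=\tfrac12\ip{M}{\nabla^2_{\xi\xi}\tilde\ell(0,0)}.
\]
Let $\theta\in\rge M$. At the point with coordinates $(\tau\theta,0)$ we have $g=\phi_0(\tau\theta)=O(|\tau|^5)$ by Step 4. Lemma \ref{sqrt} gives
\[
\tilde\ell(\tau\theta,0)\ge\kappa'\tau^2\|\theta\|^2-C|\tau|^{5/2}.
\]
Hence $\frac12\theta^T\nabla^2_{\xi\xi}\tilde\ell(0,0)\theta\ge\kappa'\|\theta\|^2$ on $\rge M$, and so $\cD\ell\ge\kappa'\tr M$.

Finally, multiply the first equation in \eqref{abn} by $\bar u$ and use \eqref{expose}:
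\[
\sum_i\beta_i\ip{\bar u}{\nabla_xG_i}=\cL\ell\ge\kappa'\tr M+\kappa\sum_{i=1}^k\lambda_i\|z_i-\by\|^2 .
\]
By (A1) the left side is negative unless $\beta=0$. So $\beta=0$, $M=0$ and $k=0$. This contradicts Proposition \ref{alt}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
If $m=1$, Proposition \ref{PAok} and Theorem \ref{scalar} give a regular direction. In the other case the objective is $\sum_jh(x_j)P_j(y)-\ip{\pi}{P(y)}$ and $G=f$ is affine in $x$. So Theorem \ref{tame} applies with $\omega=\pi$, with (A1) supplied by Proposition \ref{PAok}. In both cases Proposition \ref{alt}(i) finishes the proof.
\end{proof}

\section{Conclusion}

In bilevel programs with a sharing direction, quadratic growth of the upper level objective and a rank condition can replace the usual regularity assumptions on the lower level. For the finite-outcome principal-agent problem, this gives a multiplier rule for every smooth identifiable agent and almost every vector of output values. At interior actions, equality in \eqref{test} decides whether the classical first order condition holds.

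The results have three limits. The outcome space is finite. The scalar test and the directional reformulation are proved only for interior actions. For $m\ge2$, the reformulation for \eqref{PA} is proved only for smooth definable data and a risk neutral principal, and we do not know whether these assumptions can be removed.

\end{document}
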